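# Contextual Slate GLM Bandits with Slot-Level Switching Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual slate bandits with generalized linear rewards when adaptivity is rationed slot by slot. Each of $N$ slots is filled with a $d$-dimensional item by its own deterministic rule, one reward is observed for the whole slate, and the rule of slot $i$ may be changed at most $b_i$ times. We determine the minimax regret up to logarithmic factors, for long horizons and all budgets above $\tilde O(d)$. When an oblivious adversary chooses the item sets, it is $d\sqrt V\sum_i\sqrt{1+Nd/b_i}$, where $V$ is the total reward variance of the optimal slates. When the item sets are fixed and $b_1\le\dots\le b_N$, it is $d\sqrt V\sum_i\sqrt{1+id/b_i}$. In both cases the unconstrained rate $Nd\sqrt V$ takes $\tilde\Theta(N^2d)$ slot switches in total. The average slot must therefore be switched about $Nd$ times, although it has only $d$ parameters. Our algorithms run in polynomial time and need no diversity assumption, and their leading regret terms are free of the non-linearity parameter $\kappa$. The main lower bound shows that the information in slate-level rewards grows only as the square root of the number of item replacements.

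## 1 Introduction

In a slate bandit, a learner fills $N$ slots with one item each and observes a single reward for the result. A standard example is a web page assembled from a headline, an image and other components [13]. Goyal and Sinha [9] gave efficient algorithms for the contextual logistic version. Goyal, Midigeshi and Sinha [10] extended them to Generalized Linear Models (GLMs) under limited adaptivity. Their algorithm `RS-SlateGLinCB` selects the item of each slot separately and re-estimates the reward parameter $O(Nd\log T)$ times. Under a diversity assumption, its regret is $\tilde O(Nd\sqrt T)$.

This count treats an update as one event, but each update changes the selection rules of all $N$ slots. Slots are often separate components, and a change to any one of them has its own cost. Each slot also has only $d$ parameters. If every slot returned its own linear reward, $N$ copies of the rarely-switching algorithm of [1] would attain $\tilde O(Nd\sqrt T)$ regret with $O(d\log T)$ changes per slot. This suggests the following question.

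> With slate-level rewards, how often must each individual slot be switched, and what is the regret when it is switched less often?

### 1.1 Our Contributions

Let $b_i$ be the number of switches allowed in slot $i$, and let $V=\sum_t\dot\mu(x_{t,\star}^\top\theta^\star)$ be the total reward variance of the optimal slates. We prove the following rates. They hold up to logarithmic factors, for budgets above $\tilde O(d)$ per slot and horizons above a polynomial in the problem parameters.

| Item sets | Constraint | Minimax regret |
|---|---|---|
| Adversarial | budgets $b_1,\dots,b_N$ | $d\sqrt V\sum_{i}\sqrt{1+Nd/b_i}$ |
| Fixed | budgets $b_1\le\dots\le b_N$ | $d\sqrt V\sum_{i}\sqrt{1+id/b_i}$ |
| Adversarial, i.i.d. or fixed | total budget $B$ | $Nd\sqrt V\sqrt{1+N^2d/B}$ |

First, in Section 3, we present `LS-SlateGLM` (for *local switching*), which attains the first and third rates. It keeps $\sqrt T$ regret with only $\tilde O(d)$ switches per slot, at the price of a factor $\sqrt N$. With $\tilde O(Nd)$ switches per slot, it attains $\tilde O(Nd\sqrt V)$.

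Next, in Section 4, we present `LS-SlateGLM-Fixed`, which attains the second rate. With fixed items, a slot is in effect hindered only by the slots whose budgets are no larger than its own.

Finally, in Section 5, we prove matching lower bounds for every GLM. They show that minimax regret requires $\tilde\Omega(N^2d)$ switches. This matches the count obtained by changing all $N$ slots at each of $\tilde O(Nd)$ updates.

### 1.2 Related Work

**Limited Adaptivity:** For linear bandits with adversarial contexts in dimension $d$, about $d\log T$ policy switches are sufficient [1] and necessary [18] for minimax regret. Sawarni et al. [19] and Yu and Oh [23] treat GLMs, and [10] treats slates. All of these count updates of the whole policy or estimate. Applied to slates, this line of work leaves the total number of slot switches anywhere between $Nd$ and $N^2d$. To our knowledge, it gives no guarantee for adversarial item sets when each slot may switch far fewer than $Nd$ times.

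**Switching Costs:** Simchi-Levi and Xu [20] study switching budgets for multi-armed bandits. Costs that count changed components appear in reinforcement learning [3] and in assortment selection [6], where the feedback identifies the component responsible. Dong and Tan [7] charge for each changed arm in combinatorial bandits with adversarial losses. Their regret is of order $T^{2/3}$, with a polynomial gap between the bounds in the slate size. Our Theorem 5.2 borrows the idea of a drifting baseline from Dekel et al. [5].

**Run Orders of Factorial Designs:** The closest precedent for a quadratic count comes from experimental design. The runs of a saturated regular two-level design can be ordered so that its factors change level $1,2,\dots,N$ times [4]. For saturated Plackett–Burman designs, the total number of changes does not depend on the order [17]. These results concern exactly orthogonal, non-adaptive designs. Theorem 5.1 applies to all adaptive designs and quantifies the loss at every budget.

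**Techniques:** We use centered randomization from semiparametric bandits [11, 16], online Newton steps [12, 15], and the quadratic bonus of reward-biased estimation [14]. Removing $\kappa$ with a preliminary coarse estimate follows [8, 19], and the $\sqrt V$ scaling is that of [2]. Bounding information by a log-determinant, and the latter by eigenvalue decay, follows [21].

## 2 Notations and Problem Setup

We write $[N]=\{1,\dots,N\}$ and $\|x\|_A^2=x^\top Ax$. For $x\in\mathbb R^{Nd}$, $x^i\in\mathbb R^d$ is its $i$-th block. The standard basis vectors are $\mathbf e_j$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

### 2.1 Contextual Slate GLM Bandits

In round $t\in[T]$, slot $i\in[N]$ has a finite non-empty set $\mathcal X_t^i\subset\mathbb R^d$ of items of norm at most $1/\sqrt N$. The sets are *adversarial* if they form an arbitrary sequence chosen before the interaction. They are *fixed* if they do not depend on $t$.

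The learner plays a slate $x_t\in\prod_i\mathcal X_t^i$, whose *logit* is $\ell_t=x_t^\top\theta^\star$ for an unknown $\theta^\star$ with $\|\theta^\star\|\le S$. It observes the item sets and a reward $r_t\in[0,R]$. The reward has density $\exp(r\ell_t-\psi(\ell_t))$ with respect to a fixed non-degenerate measure.

The link is $\mu=\dot\psi$. The reward has mean $\mu(\ell_t)$, variance $\dot\mu(\ell_t)$ and third central moment $\ddot\mu(\ell_t)$. Hence
$$0<\dot\mu\le R^2/4,\qquad |\ddot\mu|\le R\dot\mu. \tag{1}$$
With $x_{t,\star}$ an optimal slate in round $t$, define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[\mu(x_{t,\star}^\top\theta^\star)-\mu(\ell_t)\big],\qquad V=\sum_{t=1}^T\dot\mu(x_{t,\star}^\top\theta^\star).$$
The learner knows $\mu$, $R$, $S$ and a bound $\kappa\ge\max_{|u|\le S}1/\dot\mu(u)$. We assume $R,S,\kappa\ge1$ and $T\ge2$, and put $\Lambda=\log(2NRST)$.

### 2.2 Slot-Level Switching Budgets

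A *rule* is a deterministic map that takes an item set to one of its elements. Before round $t$, the learner installs a rule $\pi_t^i$ in each slot, using the history and its own randomness. The slot then plays $x_t^i=\pi_t^i(\mathcal X_t^i)$.

Slot $i$ *switches* in round $t\ge2$ if $\pi_t^i\ne\pi_{t-1}^i$. A learner *respects the budgets* $b_1,\dots,b_N\ge1$ if, for all rewards and all outcomes of its randomness, slot $i$ switches at most $b_i$ times.

With fixed item sets, a rule amounts to an item, so switches count item replacements. This is why rules are deterministic: a randomized rule could replace its item in every round without being charged.

## 3 `LS-SlateGLM`

In this section, we present our algorithm for adversarial item sets. We describe it in Section 3.1, state its guarantee in Section 3.2, and add remarks in Section 3.3.

The algorithm uses an absolute constant $C_0$, fixed in Appendix A.2, and the parameters
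$$\tau=\tfrac1{400},\qquad \varepsilon=\frac1{80R\sqrt N},\qquad \beta=80S+\kappa R\sqrt{Nd\Lambda},$$
$$p_i=\min\Big\{\frac12,\frac{b_i}{C_0Nd\Lambda}\Big\},\qquad v_i=p_i(1-p_i),\qquad \tau_i=\frac{\tau}{2Np_i},\qquad d_i=d\qquad(i\in[N]).$$
An extra index $0$ stands for the average slate, with $v_0=1$ and $d_0=Nd$.

---

**Algorithm 1** `LS-SlateGLM`

Initialize $U=(4/\tau)I_{Nd}$ and $\Gamma=R^2$. For $0\le i\le N$, initialize $H^i=S^{-2}I_{d_i}$ and $\hat\theta^i=0\in\mathbb R^{d_i}$. Repeat the following *epoch* until round $T$.

1. Let $\bar\theta$ maximize the likelihood of all past data over $\|\theta\|\le S$. Let $W^0=U^{-1}$, and let $W^i$ be its $i$-th diagonal block.
2. Slot $i$ *publishes* new default and trial rules if this is the first epoch, or if $\Gamma\det H^i/\det W^i$ has more than doubled since it last published.
3. Start a *spell* in every slot. Each spell of slot $i$ has a fresh Bernoulli$(p_i)$ coin. The slot uses its trial rule throughout the spell if the coin is $1$, and its default rule otherwise.
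4. After each round $t$, compute the weight $w_t$ and the loads $c_t^i$ in (3).
   - End the epoch if, summing over its rounds, $\sum_t\sum_{i=0}^Nv_ic_t^i\ge\tau$ or $\sum_tw_t\ge\Gamma$.
   - Otherwise, start a new spell in each slot $i$ whose current spell has $\sum_tc_t^i\ge\tau_i$.
5. At the end of the epoch, add $\sum_tx_tx_t^\top$ to $U$, add $\sum_tw_t$ to $\Gamma$, and apply (4).

*Guard:* if a switch would exceed a budget, keep all rules unchanged from then on.

---

### 3.1 Algorithmic Description

**The two rules:** When slot $i$ publishes, it stores the current $\bar\theta^i,W^i,\hat\theta^i,H^i,\Gamma$. Its rules use only these stored values and break ties lexicographically. Given an item set $\mathcal X$, both rules first prune it to
$$\mathcal A=\{z\in\mathcal X:\ (z'-z)^\top\bar\theta^i\le\beta\|z'-z\|_{W^i}\ \text{ for all }z'\in\mathcal X\}.$$
This set contains a maximizer of $z^\top\bar\theta^i$, so it is non-empty. The default rule returns a maximizer $z$ of $z^\top\hat\theta^i$ over $\mathcal A$.

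The slot is *wide* if some $z'\in\mathcal A$ has $\beta\|z'-z\|_{W^i}>\varepsilon/N$. In that case, the trial rule returns such a $z'$. Otherwise it returns
$$\arg\max_{z'\in\mathcal A}\ \Big\{z'^\top\hat\theta^i+\sqrt{v_i\Gamma}\,\|z'-z\|^2_{(H^i)^{-1}}\Big\}. \tag{2}$$

**Weights and loads:** Let $z_t^i$ and $z_t^i+g_t^i$ be the default and trial items in round $t$. Let $\xi_t^i$ be the current coin minus $p_i$. Put $g_t^0=(z_t^i+p_ig_t^i)_{i\in[N]}$ and $\xi_t^0=1$. Using the statistics of the current epoch, define
$$\bar\ell_t=\langle g_t^0,\bar\theta\rangle,\qquad \hat\ell_t=\sum_{i=0}^N\xi_t^i\langle g_t^i,\hat\theta^i\rangle,\qquad h_t^i=\|g_t^i\|^2_{(H^i)^{-1}}.$$
Set $\alpha_t=0$ if some slot is wide or if $\beta\|g_t^0\|_{W^0}>\varepsilon$. Otherwise set $\alpha_t=\min\{1,\ \tau/(N\dot\mu(\bar\ell_t)\sum_{i=0}^Nh_t^i)\}$. The weight and the loads are
$$w_t=\alpha_t\dot\mu(\bar\ell_t),\qquad c_t^i=\|g_t^i\|^2_{W^i}+w_th_t^i\qquad(0\le i\le N). \tag{3}$$

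**Updates:** Let $\mu_t$ be the continuous function that equals $\mu$ on $\mathcal J_t=[\bar\ell_t-5\varepsilon,\bar\ell_t+5\varepsilon]$ and has slope $\dot\mu(\bar\ell_t)$ elsewhere. For $0\le i\le N$, we perform the following two updates in order, with sums over the epoch:
$$H^i\leftarrow H^i+v_i\sum_tw_tg_t^i{g_t^i}^\top,\qquad \hat\theta^i\leftarrow\hat\theta^i+(H^i)^{-1}\sum_t\alpha_t\xi_t^i\big(r_t-\mu_t(\hat\ell_t)\big)g_t^i. \tag{4}$$

**Why $Nd$ spells:** The residuals in (4) contain the prediction errors of the whole slate, whose weighted squares sum to $\tilde O(Nd)$. A single slot can tolerate only $\tilde O(d)$. We cut the slot's history into $\tilde O(Nd)$ spells with independent coins, so that only a $1/N$ fraction of this error reaches its estimate. Only the spells whose coin is $1$ cost switches. Lowering $p_i$ therefore saves switches and loses information in the same proportion.

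### 3.2 Regret Guarantee for `LS-SlateGLM`

We prove the following theorem in Appendix A.

**Theorem 3.1.** *Let $b_i\ge C_0d\Lambda$ for all $i$. Algorithm 1 respects the budgets, and for adversarial item sets,*
$$\mathrm{Reg}(T)=O\Big(\Lambda^{5/2}\,d\sqrt V\sum_{i=1}^N\sqrt{1+\frac{Nd}{b_i}}\ +\ \Lambda^2\kappa^2R^5S^2N^6d^2\Big).$$

For a total budget $B$, we take $b_i=\lfloor B/N\rfloor$. The case of i.i.d. item sets follows by conditioning on them.

### 3.3 Additional Remarks

**Remark 3.1 (Comparison with `RS-SlateGLinCB`).** Theorem 4.1 of [10] gives $\tilde O(R\sqrt T+RS^{1/2}Nd\sqrt V)$ for large $T$, under a diversity assumption. With budgets $\tilde\Theta(Nd)$, our leading term is $\tilde O(Nd\sqrt V)$ without that assumption. Algorithm 1 never enumerates slates. It solves one convex program per epoch, and its remaining work is polynomial in $N$, $d$ and the number of items.

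**Remark 3.2 (The adversary must not see the rules).** Take $N=2$, $d=1$ and $\theta^\star=\pm(1,1)/\sqrt2$. Offer $\{\pm1/\sqrt2\}$ to slot 1, and offer slot 2 only the negative of the item that the rule of slot 1 will choose. Every played logit is then $0$ under both signs. So every learner has linear regret under one of them, whatever its budgets.

## 4 `LS-SlateGLM-Fixed`

With fixed item sets, a slot that holds its item adds only a constant to the logit. Slots with large budgets can thus stand still while the others learn. Throughout this section, $N\ge2$ and $b_1\le\dots\le b_N$.

### 4.1 Algorithmic Description

---

**Algorithm 2** `LS-SlateGLM-Fixed`

Split $[N]$ into the groups $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$, and start from any slate. In phase $r=1,2,\dots$, the groups take *turns* of $2^r$ rounds, in this order. The turn of a group $G$ has three steps.

1. All slots outside $G$ hold their items.
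2. The slots in $G$ run a fresh copy of Algorithm 1 with horizon $2^r$, norm bound $2S$ and budgets $\lfloor b_i/\lceil\log_2T\rceil\rfloor-2$. The copy has $|G|$ further virtual slots, each with unlimited budget and the single item $\mathbf e_1/\sqrt{2|G|}$.
3. The group retains the items that it played in a uniformly random round of the turn.

---

The virtual slots represent the constant contributed by the held items. The copies use $\kappa'=\max\{\kappa,\max_{|u|\le2S}1/\dot\mu(u)\}$ in place of $\kappa$.

### 4.2 Regret Guarantee for `LS-SlateGLM-Fixed`

We prove the following theorem in Appendix B.

**Theorem 4.1.** *Let $b_1\ge C_1d\Lambda^2$ for a large enough absolute constant $C_1$. Algorithm 2 respects the budgets, and for fixed item sets,*
$$\mathrm{Reg}(T)=\tilde O\Big(d\sqrt V\sum_{i=1}^N\sqrt{1+\frac{id}{b_i}}\ +\ \mathrm{poly}(N,d,R,S,\kappa')\Big).$$

In particular, budgets $b_i=\tilde\Theta(id)$ give the unconstrained rate. For $d=1$, this is the pattern $1,2,\dots,N$ of the run orders in [4], up to logarithms.

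## 5 Lower Bounds

Fix any GLM as in Section 2.1 and any $N\ge2$. Fix a reference logit $\ell_0$ with $3|\ell_0|+1\le S$, and put $\nu=\dot\mu(\ell_0)$. All instances below have $\nu T/2\le V\le2\nu T$, so the bounds also match the dependence on $V$. The proofs are in Appendix C.

**Theorem 5.1 (Fixed item sets).** *Let $T\ge R^2(Nd)^3/\nu$, and choose any $n$ slots with $1\le n\le N/2$. Suppose that, on every instance with fixed item sets, a learner switches these slots at most $B$ times in total, in expectation. Then on some such instance,*
$$\mathrm{Reg}(T)=\Omega\Big(nd\sqrt{\nu T}\,\sqrt{1+\frac{n^2d}{B+n}}\Big).$$
*Consequently, a learner that respects budgets $b_1\le\dots\le b_N$ has, on some instance with fixed item sets,*
$$\mathrm{Reg}(T)=\Omega\Big(\frac{d\sqrt{\nu T}}{\log N}\sum_{i=1}^N\sqrt{1+\frac{id}{b_i}}\Big).$$

Taking $n=\lfloor N/2\rfloor$ gives the third row of the table. For $d=1$, the instance has at most two items per slot. Even there, minimax regret requires $\tilde\Omega(N^2)$ item replacements.

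The reason is spectral. A sequence of slates with few replacements has a design matrix whose $j$-th eigenvalue decays like $1/j^2$, however the replacements are timed. The slots then confound one another.

With adversarial item sets, half of the slots can be made to confound all the others.

**Theorem 5.2 (Adversarial item sets).** *Let $T\ge4R^2N^7d^6/\nu$. A learner that respects budgets $b_1,\dots,b_N$ has, on some instance with adversarial item sets,*
$$\mathrm{Reg}(T)=\Omega\Big(d\sqrt{\nu T}\sum_{i=1}^N\sqrt{1+\frac{Nd}{b_i}}\Big).$$

Both theorems hold even if the learner knows all item sets in advance.

## 6 Conclusions

We determined how regret trades off against slot-level switching in slate GLM bandits. Slate-level feedback permits the same regret as slot-level feedback, but it takes $N$ times as many switches. Below $\tilde\Theta(N^2d)$ switches, dividing the total budget by a factor multiplies the regret by the square root of that factor.

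We have not optimized the logarithms, the additive terms or the horizon thresholds, and the last two are large polynomials. Our lower bounds use $2^d$ items per slot, so sharper rates may hold for small item sets. The case of unequal budgets with i.i.d. item sets lies between our first two formulas and remains open.

## A Regret Analysis for `LS-SlateGLM`

### A.1 Notations

We analyze Algorithm 1 without its guard and show that the guard is unlikely to act. The hypothesis on the budgets gives $1/(2N)\le p_i\le1/2$. Hence, for $i\in[N]$,
$$v_i\ge\frac1{4N},\qquad \frac\tau N\le\tau_i\le\tau,\qquad \frac{\tau}{4N}\le v_i\tau_i\le\frac\tau{2N}.$$
Let $\theta^0=\theta^\star$, and let $\theta^i$ be its $i$-th block. Then $\ell_t=\sum_{i=0}^N\xi_t^i\langle g_t^i,\theta^i\rangle$. A tilde marks a value stored at a slot's last publication. A subscript $+$ marks a value after the current epoch. We write $\mathbb E_e$ for expectation given the history before the epoch. We use three facts throughout.

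**(F1)** The item sets are chosen in advance, and the statistics are frozen during an epoch. Given the preceding history, the length of the epoch, its spells and all of $g_t^i,\alpha_t,w_t,\mu_t$ are therefore deterministic. We may draw all coins of the epoch at its start. Given these coins, its rewards are independent.

**(F2)** We have $W^i\preceq(\tau/4)I$, $\|g_t^0\|\le1$, $\|g_t^i\|^2\le4/N$ for $i\ge1$, and $w_t\sum_ih_t^i\le\tau/N$. One round thus adds at most $2\tau$ to the load of the epoch, and at most $2\tau/N$ to the load of a spell. Consequently,
$$\sum_{t\in\text{epoch}}\sum_{i=0}^Nv_ic_t^i\le3\tau,\qquad\sum_{t\in\text{spell of slot }i}c_t^i\le3\tau_i\le3\tau.$$
Also $\Gamma_+\le3\Gamma$, because $w_t\le R^2\le\Gamma$.

**(F3)** The quantities $\Gamma$ and $H^i$ increase, and $W^i$ decreases. Step 2 therefore ensures that $\tilde\Gamma\le\Gamma\le2\tilde\Gamma$, $H^i\preceq2\tilde H^i$ and $\tilde W^i\preceq2W^i$.

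An epoch is *valid* if $\|\bar\theta-\theta^\star\|_U\le\beta$ at its start and at the start of every earlier epoch. Let $\mathcal G$ be the event that all epochs are valid. Finally, put $\rho=1/(8\sqrt N)$ and $P^i=\|\hat\theta^i-\theta^i\|_{H^i}^2$. Let $P_*^i$ be the maximum of $P^i$ over all epochs.

### A.2 Proof of Theorem 3.1

By Lemmas A.2 and A.3, with probability at least $1-2/T$, the event $\mathcal G$ holds and
$$v_i\sum_{t\le T}c_t^i\le8d_i\Lambda\qquad(0\le i\le N). \tag{5}$$
We work on this event.

**Switches.** By (5), at most $16Nd\Lambda/\tau$ epochs end because of their load. At most $\log_2(1+T)$ end because $\Gamma$ doubles. At most $8d\Lambda/(v_i\tau_i)\le32Nd\Lambda/\tau$ spells of slot $i$ end because of their own load. So each slot has at most $n_0=\lceil CNd\Lambda\rceil$ spells, for an absolute constant $C\ge6$.

By the Chernoff bound, more than $2p_in_0$ of the slot's first $n_0$ coins equal $1$ with probability at most $e^{-p_in_0/3}\le1/(NT)$. The quantity in Step 2 grows by a factor of at most $(1+T)^{d+1}(1+R^2S^2T)^d$, so the slot publishes $O(d\Lambda)$ times.

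A slot switches only when it publishes, or at either end of a spell whose coin is $1$. Since $Np_i\ge1/2$, it switches at most $C_0p_iNd\Lambda\le b_i$ times, where this inequality fixes the absolute constant $C_0$. The guard therefore does not act. All failure events together have probability at most $3/T$ and contribute at most $3R$ to the regret.

**Rounds with $\alpha_t<1$.** In such a round, one of three things happens:

- some slot $i$ is wide, and then $c_t^i\ge\varepsilon^2/(2N^2\beta^2)$ by (F3);
- $c_t^0\ge\varepsilon^2/\beta^2$;
- $w_t\sum_ih_t^i=\tau/N$.

In each case $\sum_ic_t^i\ge\varepsilon^2/(2N^2\beta^2)$. By (5), $\sum_t\sum_ic_t^i\le40N^2d\Lambda$. So there are at most $80N^4d\Lambda\beta^2/\varepsilon^2$ such rounds. Each costs at most $R$, which gives the second term of the theorem.

**Rounds with $\alpha_t=1$.** Fix a slot $i$. Let $z$, $z+g$ and $z_\star$ be its default, trial and best items, and let $\tilde\theta$ be the stored copy of $\hat\theta^i$. Put $\gamma=\sqrt{v_i\tilde\Gamma}$, and write $\|\cdot\|$ for the $(\tilde H^i)^{-1}$-norm. For every vector $y$,
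$$|y^\top(\tilde\theta-\theta^i)|\le\gamma\|y\|^2+P_*^i/(4\gamma). \tag{6}$$
By Lemma A.3, $z_\star\in\mathcal A$. Applying (6) to $z_\star-z$ and then using (2),
$$(z_\star-z)^\top\theta^i\le g^\top\tilde\theta+\gamma\|g\|^2+P_*^i/(4\gamma).$$
For the default item, we use $g^\top\tilde\theta\le0$. For the trial item, we subtract $g^\top\theta^i$ and apply (6) to $g$. Since $\|g\|^2\le2h_t^i$ by (F3), both cases give
$$(z_\star-x_t^i)^\top\theta^i\le4\gamma h_t^i+P_*^i/(2\gamma).$$
By Lemma A.3, the regret of the round is at most $2w_t$ times the sum of these gaps over the slots.

The same lemma gives $w_t\le2\dot\mu(x_{t,\star}^\top\theta^\star)$ in every round. Hence $\Gamma\le\bar\Gamma:=R^2+2V$ always. Since $\Gamma_+\le3\Gamma$, we have $(\Gamma_+-\Gamma)/\sqrt\Gamma\le3(\sqrt{\Gamma_+}-\sqrt\Gamma)$, and so $\sum_tw_t/\sqrt\Gamma\le3\sqrt{\bar\Gamma}$. Lemma A.2 gives $\sum_tw_th_t^i\le4d\Lambda/v_i$. These rounds therefore cost at most
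$$\sum_{i=1}^N\sqrt{\bar\Gamma/v_i}\,\big(32d\Lambda+5P_*^i\big).$$
The regret never exceeds $RT$ and $\bar\Gamma\ge R^2$, so we may replace $P_*^i$ by $\min\{P_*^i,T\}$. Integrating the tail bound of Lemma A.4,
$$\mathbb E[\min\{P_*^i,T\}\mathbf 1_{\mathcal G}]\le1+27d\Lambda\log T.$$
The expected cost is thus $O\big(d\Lambda^2(R+\sqrt V)\sum_iv_i^{-1/2}\big)$. The part with $R$ is $O(Rd\Lambda^2N^{3/2})$ and is absorbed in the second term of the theorem. The part with $\sqrt V$ gives the first term, because $1/v_i=O(\Lambda(1+Nd/b_i))$. ∎

### A.3 Supporting Lemmas for Theorem 3.1

**Lemma A.1.** *Let $\xi_1,\dots,\xi_k$ be independent and centered, with $|\xi_j|\le1$. For fixed vectors $a_j,y_j$, let $X=\|a_0+\sum_j\xi_ja_j\|^2$ and $Y=\|y_0+\sum_j\xi_jy_j\|^2$. If $\mathbb EX\le3\tau$ and $\|a_j\|^2\le3\tau$ for all $j$, then $\mathbb E[XY]\le48\tau\,\mathbb EY$.*

*Proof.* Let $A=\sum_j\xi_ja_j$, $Z=\sum_j\xi_jy_j$ and $s_j=\mathbb E\xi_j^2\ge\mathbb E\xi_j^4$. Expanding and then applying Cauchy–Schwarz,
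$$\begin{aligned}\mathbb E\|A\|^2\|Z\|^2&\le\sum_js_j\|a_j\|^2\|y_j\|^2+\mathbb E\|A\|^2\,\mathbb E\|Z\|^2+2\Big(\sum_js_j\|a_j\|\|y_j\|\Big)^2\\&\le(3\tau+3\mathbb E\|A\|^2)\,\mathbb E\|Z\|^2.\end{aligned}$$
We have $\mathbb EX=\|a_0\|^2+\mathbb E\|A\|^2$ and $\mathbb EY=\|y_0\|^2+\mathbb E\|Z\|^2$. Hence $\mathbb E[(\|a_0\|^2+\|A\|^2)(\|y_0\|^2+\|Z\|^2)]\le12\tau\,\mathbb EY$. Finally, $XY$ is at most four times the product inside this expectation. ∎

We apply Lemma A.1 with one variable for each spell of an epoch. The next lemma is a slot-level elliptical potential bound. It takes the place of the multiplicative equivalence that [10] derives from diversity.

**Lemma A.2.** *For all $0\le i\le N$, we always have $v_i\sum_{t\le T}w_th_t^i\le4d_i\Lambda$. With probability at least $1-1/T$, we also have $v_i\sum_{t\le T}\|g_t^i\|_{W^i}^2\le4d_i\Lambda$ for all $0\le i\le N$.*

*Proof.* For one epoch, put $L^i=v_i\sum_tw_th_t^i$, which is at most $1$ by (F2). Then $\log(\det H^i_+/\det H^i)\ge\log(1+L^i)\ge L^i/2$. In total, $\log\det H^i$ grows by at most $d_i\log(1+R^2S^2T)\le2d_i\Lambda$. This proves the first claim.

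For the second claim, fix $i$ and an epoch, and write $W=W^i$. Let $y_t$ be the $i$-th block of $U^{-1}x_t$, or the whole vector if $i=0$. Put
$$X=\sum_t\|x_t\|_{U^{-1}}^2,\qquad Y=\sum_t\|y_t\|_{W^{-1}}^2.$$
The number $\|y_t\|_{W^{-1}}$ is the length of an orthogonal projection of $U^{-1/2}x_t$, so $Y\le X$.

The Gram matrix $(x_t^\top U^{-1}x_{t'})_{t,t'}$ has norm at most $X$. The Woodbury identity therefore gives
$$U_+^{-1}\preceq U^{-1}-\frac1{1+X}\sum_tU^{-1}x_tx_t^\top U^{-1},\qquad\text{and so}\qquad W_+\preceq W-\frac1{1+X}\sum_ty_ty_t^\top.$$
It follows that
$$\frac{\det W_+}{\det W}\le\exp\Big(-\frac Y{1+X}\Big)\le1-Y+2XY.$$
By (F1) and (F2), Lemma A.1 applies to $X$ and $Y$. Thus $\mathbb E_e[\det W_+/\det W]\le1-\frac12\mathbb E_eY$.

The variables $\xi_t^0,\dots,\xi_t^N$ are orthogonal in $L^2$, and the coefficient of $\xi_t^i$ in $y_t$ is $Wg_t^i$. Hence $\mathbb E_eY\ge v_i\sum_t\|g_t^i\|_W^2$. This shows that
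$$\det W\cdot\exp\Big(\frac{v_i}2\sum_{\text{past }t}\|g_t^i\|^2_{W^i}\Big)$$
is a supermartingale across epochs. Over the whole run, $\det W$ falls by a factor of at most $(1+T)^{d_i}$. By Markov's inequality, with probability at least $1-1/(2NT)$, the final exponent is at most $d_i\log(1+T)+\log(2NT)\le2d_i\Lambda$. A union bound over $i$ finishes the proof. ∎

**Lemma A.3.** *We have $\mathbb P(\mathcal G)\ge1-1/T$. In a valid epoch, the best item of each slot survives pruning. If also $\alpha_t>0$, every slate of surviving items has its logit in $\mathcal J_t$. Every slope of $\mu_t$ lies in $[(1-\rho)\dot\mu(\bar\ell_t),(1+\rho)\dot\mu(\bar\ell_t)]$.*

*Proof.* The noise $\eta_t=r_t-\mu(\ell_t)$ is conditionally $(R/2)$-sub-Gaussian. By Theorem 1 of [1], with probability at least $1-1/T$, at all times,
$$\Big\|\sum_t\eta_tx_t\Big\|_{U^{-1}}^2\le\frac{R^2}4\Big(\log\det\frac{\tau U}4+2\log T\Big)\le R^2Nd\Lambda.$$
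Let $\delta=\bar\theta-\theta^\star$. The first-order condition for $\bar\theta$ reads $\sum_t(\mu(x_t^\top\bar\theta)-r_t)x_t^\top\delta\le0$. It implies $\sum_t(x_t^\top\delta)^2\le\kappa\sum_t\eta_tx_t^\top\delta$. Hence $\|\delta\|_U^2\le(80S)^2+\kappa R\sqrt{Nd\Lambda}\,\|\delta\|_U$, which gives $\|\delta\|_U\le\beta$.

This bound implies $|y^\top(\bar\theta^i-\theta^i)|\le\beta\|y\|_{W^i}$ for all $y$. In a valid epoch, the same holds for the stored copies, so the best item survives. Moreover, any two survivors satisfy $|(z'-z)^\top\theta^i|\le2\beta\|z'-z\|_{\tilde W^i}$.

Suppose that $\alpha_t>0$. No slot is wide, so every surviving slate has its logit within $2\varepsilon$ of that of the default slate. The same is true of $\langle g_t^0,\theta^\star\rangle$, since $g_t^0$ is an average of surviving slates. Also $|\langle g_t^0,\theta^\star\rangle-\bar\ell_t|\le\varepsilon$. These three bounds add up to $5\varepsilon$.

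The last claim follows from (1), since $e^{5R\varepsilon}-1\le10R\varepsilon=\rho$. ∎

**Lemma A.4.** *For every $i\in[N]$ and $y>0$, we have $\mathbb P(\mathcal G\text{ and }P_*^i\ge y)\le27d\Lambda/y$.*

*Proof.* Fix a valid epoch. With sums over its rounds and $0\le i\le N$, define
$$u_t^i=\langle g_t^i,\hat\theta^i-\theta^i\rangle,\qquad e_t=\hat\ell_t-\ell_t=\sum_{i=0}^N\xi_t^iu_t^i,$$
$$D^i=v_i\sum_tw_t(u_t^i)^2,\qquad L^i=v_i\sum_tw_th_t^i.$$
Let $P$, $D$ and $L$ be the sums of $P^i$, $D^i$ and $L^i$ over $0\le i\le N$. By orthogonality of the $\xi_t^i$,
$$\mathbb E_e\sum_tw_t\xi_t^iu_t^ie_t=D^i,\qquad\mathbb E_e\sum_tw_te_t^2=D. \tag{7}$$

By Lemma A.3, we can write $\alpha_t(r_t-\mu_t(\hat\ell_t))=\zeta_t-q_te_t$, where $\zeta_t=\alpha_t\eta_t$. The number $q_t$ depends only on the coins and satisfies $|q_t-w_t|\le\rho w_t$. Given the coins, the $\zeta_t$ are independent and centered, with variance at most $2w_t$.

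Expanding (4) and using $H_+^i\succeq H^i$,
$$P_+^i\le P^i+D^i+2\sum_t\xi_t^iu_t^i(\zeta_t-q_te_t)+\Big\|\sum_t\xi_t^i(\zeta_t-q_te_t)g_t^i\Big\|^2_{(H^i)^{-1}}.$$
We average first over the rewards and then over the coins:
$$\mathbb E_eP_+^i\le P^i+D^i-2\,\mathbb E_e\sum_tq_t\xi_t^iu_t^ie_t+2L^i+\mathbb E_eQ^i,\qquad Q^i=\Big\|\sum_tq_te_t\xi_t^ig_t^i\Big\|^2_{(H^i)^{-1}}. \tag{8}$$
Let $X=\sum_t\sum_{i=0}^Nw_t(\xi_t^i)^2h_t^i$. By (F2), it satisfies the hypotheses of Lemma A.1.

*The whole slate.* By Cauchy–Schwarz, $\sum_iQ^i\le(1+\rho)^2X\sum_tw_te_t^2$. By Lemma A.1, this has mean at most $96\tau D$. Summing (8) over $i$ and using (7),
$$\mathbb E_eP_+\le P+D-2(1-\rho)D+96\tau D+2L\le P-\tfrac12D+2L. \tag{9}$$

*One slot.* Fix $i\ge1$. By (7) and Cauchy–Schwarz,
$$-2\,\mathbb E_e\sum_tq_t\xi_t^iu_t^ie_t\le-2D^i+2\rho\sqrt{D^iD}\le-\tfrac32D^i+2\rho^2D.$$
To bound $Q^i$, let $e_t'=e_t-\xi_t^iu_t^i$. These variables are jointly independent of the coins of slot $i$, and $\mathbb E_e\sum_tw_te_t'^2\le D$. Write $q_te_t=w_te_t'+w_tf_t$, where $|f_t|\le|\xi_t^iu_t^i|+\rho|e_t|$.

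For the first part, cross terms between different spells $\mathcal I$ of slot $i$ vanish in expectation. Cauchy–Schwarz within each spell and (F2) then give
$$\mathbb E_e\Big\|\sum_tw_te_t'\xi_t^ig_t^i\Big\|^2_{(H^i)^{-1}}=v_i\sum_{\mathcal I}\mathbb E_e\Big\|\sum_{t\in\mathcal I}w_te_t'g_t^i\Big\|^2_{(H^i)^{-1}}\le3v_i\tau_iD\le\frac{3\tau}{2N}D.$$
For the second part, Cauchy–Schwarz and Lemma A.1 give
$$\mathbb E_e\Big\|\sum_tw_tf_t\xi_t^ig_t^i\Big\|^2_{(H^i)^{-1}}\le2\,\mathbb E_e\Big[X\sum_tw_t\big((\xi_t^iu_t^i)^2+\rho^2e_t^2\big)\Big]\le96\tau(D^i+\rho^2D).$$
So $\mathbb E_eQ^i\le3\tau D/N+192\tau(D^i+\rho^2D)$. Since $192\tau<1/2$ and $\rho^2=1/(64N)$, inequality (8) yields
$$\mathbb E_eP_+^i\le P^i+\frac D{2N}+2L^i. \tag{10}$$

*Conclusion.* By (9) and (10), the expected increase of $P^i+P/N$ in a valid epoch is at most $2L^i+2L/N$. By Lemma A.2, these amounts always sum to at most $24d\Lambda$. Therefore
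$$P^i+\frac PN+24d\Lambda-\sum_{\text{past epochs}}\Big(2L^i+\frac{2L}N\Big),$$
stopped at the start of the first invalid epoch, is a non-negative supermartingale that dominates $P^i$. It starts at a value of at most $3+24d\Lambda\le27d\Lambda$. Ville's maximal inequality finishes the proof. ∎

## B Regret Analysis for `LS-SlateGLM-Fixed`

**Proof of Theorem 4.1.** There are at most $\lceil\log_2T\rceil$ phases. In each, a slot switches within its turn and at most twice more, so the budgets are respected. Regret is non-negative in every round, so we may assume that the last phase is completed. Let $M=O(\log N)$ be the number of groups. We write $\mathsf p$ for any quantity of size $\tilde O(\mathrm{poly}(N,d,R,S,\kappa'))$.

Every group satisfies $2|G|\le N$, and $|G|\le i$ for all $i\in G$. The held slots add a constant $o$ to the logit, where $|o|$ is at most the norm of their part of $\theta^\star$. The virtual slots produce $o$ with a parameter of norm $\sqrt2|o|$. Each turn is thus an instance of Section 2 with $2|G|$ slots and norm bound $2S$. For large $C_1$, Theorem 3.1 applies to it.

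Let $\ell_\star$ be the optimal logit and put $f(u)=\mu(\ell_\star)-\mu(\ell_\star-u)$. Consider a turn $a$ of group $G$ in phase $r$. Let $Z_a\ge0$ be the total logit gap of the held items, and let $\Delta_a\ge0$ be that of the items retained in Step 3. The expected regret of the turn is $2^r\,\mathbb Ef(Z_a+\Delta_a)$. Theorem 3.1 gives
$$\mathbb E[f(Z_a+\Delta_a)-f(Z_a)\mid\text{past}]\le C_G\,2^{-r/2}\sqrt{\dot\mu(\ell_\star-Z_a)}+\mathsf p\,2^{-r}, \tag{11}$$
where $C_G=\tilde O\big(d\sum_{i\in G}\sqrt{1+id/b_i}\big)$.

The difference on the left is at least $\Delta_a/\kappa$, so $\mathbb E[\Delta_a\mid\text{past}]\le\mathsf p\,2^{-r/2}$. By conditioning, $\mathbb E[\Delta_a\Delta_{a'}]\le\mathsf p\,2^{-r}$ for any two distinct turns in phases $r-1$ and $r$. For $r\ge2$, $Z_a$ is the sum of $\Delta_{a'}$ over the preceding $M-1$ turns. Hence $\mathbb EZ_a\le\mathsf p\,2^{-r/2}$ and $\mathbb E[Z_a\Delta_a]\le\mathsf p\,2^{-r}$.

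By (1), $\sqrt{\dot\mu}$ is $R^2$-Lipschitz, and $|f(u+u')-f(u)-f(u')|\le R^3uu'$ for $u,u'\ge0$. For $r\ge2$, (11) therefore implies
$$\mathbb Ef(\Delta_a)\le C_G\,2^{-r/2}\sqrt{\dot\mu(\ell_\star)}+\mathsf p\,2^{-r}.$$
Now $Z_a+\Delta_a$ is a sum over $M$ consecutive turns, one for each group. For $r\ge3$, the same near-additivity of $f$ gives
$$\mathbb Ef(Z_a+\Delta_a)\le2^{(1-r)/2}\sqrt{\dot\mu(\ell_\star)}\sum_GC_G+\mathsf p\,2^{-r}.$$
We multiply by $M2^r$ and sum over $3\le r\le\lceil\log_2T\rceil$. The first two phases cost at most $6MR$. Since $V=T\dot\mu(\ell_\star)$, the total is $O(M\sqrt V\sum_GC_G)+\mathsf p$. ∎

## C Proofs of the Lower Bounds

### C.1 Notations

All logits in this appendix lie within $1/(2R)$ of $\ell_0$. By (1), $\nu/2\le\dot\mu\le2\nu$ on this interval. The KL divergence between the rewards at two such logits $u,u'$ is a Bregman divergence of $\psi$, so it is at most $\nu(u-u')^2$.

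An *active* slot always has the item set $\{\pm1\}^d/\sqrt{Nd}$. We write its item as $y_t^i/\sqrt{Nd}$. Its parameter is $\theta^i=s_i\sqrt{Nd}\,\sigma^i$, where the $\sigma^i\in\{\pm1\}^d$ are independent and uniform. It thus contributes $s_i\langle y_t^i,\sigma^i\rangle$ to the logit. All other slots have a single item in each round. We bound the regret averaged over the random parameter, which suffices.

### C.2 Proof of Theorem 5.1

Make the chosen $n$ slots active. Put $m=nd$, and concatenate their signs into $y_t,\sigma\in\{\pm1\}^m$. Give them the common amplitude
$$s=\frac{c}{\sqrt{\nu T}}\max\Big\{1,\frac m{\sqrt{d(B+n)}}\Big\},\qquad c=\frac1{12000}.$$
Every other slot has the item $\mathbf e_1/\sqrt N$ and the parameter $\ell_0\sqrt N\,\mathbf e_1/(N-n)$. The logit is then $\ell_0+s\langle y_t,\sigma\rangle$.

We have $s\le c\sqrt{m/(\nu T)}$. The condition on $T$ thus gives $sm\le1/(2R)$ and $s^2Ndm\le1$. So the logits are in range, and $\|\theta^\star\|\le\sqrt2|\ell_0|+1\le S$.

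Let $\mathcal H$ be the full history, and let $\Phi=\sum_ty_ty_t^\top$. By Lemma C.2,
$$I(\sigma;\mathcal H)\le\frac m{16}+12\,\mathbb E\log\det(I+16\nu s^2\Phi).$$
A switch changes at most $d$ coordinates of $y_t$. By Lemma C.1 and Jensen's inequality, the last term is at most $720\,s\sqrt{\nu Td(B+n)}$. Bounding the log-determinant by the trace instead, it is at most $192\,\nu s^2Tm$. For our choice of $s$, one of these two bounds is at most $m/16$. Hence $I(\sigma;y_t)\le I(\sigma;\mathcal H)\le m/8$ for every $t$.

For each fixed $y\in\{\pm1\}^m$, the variable $\langle y,\sigma\rangle$ is centered and $\sqrt m$-sub-Gaussian. The Donsker–Varadhan inequality, in the form of [22, Lemma 1], then gives
$$\mathbb E\langle y_t,\sigma\rangle\le\sqrt{2m\,I(\sigma;y_t)}\le m/2.$$
The regret in round $t$ is at least $\frac\nu2s(m-\langle y_t,\sigma\rangle)$. So $\mathrm{Reg}(T)\ge\nu Tsm/4$, which is the first claim.

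For the second claim, put $a_i=\sqrt{1+id/b_i}$ and $a_*=\max_{n\le N/2}na_n$. Applying the first claim to slots $1,\dots,n$ with $B=nb_n$ gives regret $\Omega(d\sqrt{\nu T}\,a_*)$. For $i\le N/2$, we have $a_i\le a_*/i$. For $i>N/2$, we have $a_i\le\sqrt3\,a_{\lfloor N/2\rfloor}$. Hence $\sum_ia_i=O(a_*\log N)$. ∎

### C.3 Proof of Theorem 5.2

Make the $n=\lfloor N/2\rfloor$ slots with the smallest budgets active. Put
$$k=(N-n)d,\qquad\omega=\frac1{8R\sqrt{Nk}},\qquad s_i=\frac1{16}\sqrt{\frac{\max\{1,k/b_i\}}{\nu T}},\qquad\Sigma=d\sum_{i\text{ active}}s_i.$$
We have $\Sigma\le k^{3/2}/(16\sqrt{\nu T})$, so the condition on $T$ gives $\Sigma\le\omega/(4k)$. It also gives $T\ge k$.

**The baseline.** Split $[T]$ into $k$ intervals of length at most $2T/k$. During interval $j$, the items of the other slots concatenate to
$$\phi_j=\frac{\mathbf 1/\sqrt d+\mathbf e_j}{2\sqrt N}\in\mathbb R^k.$$
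Each block of $\phi_j$ has norm at most $1/\sqrt N$. Draw $o_1,\dots,o_k$ independently and uniformly from $[-\omega,\omega]$. Choose the parameter $\vartheta$ of these slots so that $\phi_j^\top\vartheta=\ell_0+o_j$ for all $j$.

The matrix with rows $\phi_j$ is symmetric. All its eigenvalues are at least $1/(2\sqrt N)$, and its eigenvalue on $\mathbf 1$ is at least $k/(2\sqrt{Nd})$. Hence
$$\|\vartheta\|\le2|\ell_0|\sqrt{Nd/k}+2\omega\sqrt{Nk}\le3|\ell_0|+\tfrac14.$$
The active part of $\theta^\star$ has norm at most $\sqrt N\,\Sigma\le1/4$, so $\|\theta^\star\|\le S$.

**An idealized process.** Let $t_j$ be the first round of interval $j$, and let $o_j'=o_j+\sum_is_i\langle y_{t_j}^i,\sigma^i\rangle$. Within that interval,
$$\ell_t=\ell_0+o_j'+\sum_{i\text{ active}}s_i\langle y_t^i-y_{t_j}^i,\sigma^i\rangle. \tag{12}$$
Condition on $\sigma$, the earlier offsets, the earlier history and $y_{t_j}$. Then $o_j'$ is uniform on a translate of $[-\omega,\omega]$ by at most $\Sigma$.

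Define an idealized process by (12), but with each $o_j'$ drawn independently and uniformly from $[-\omega,\omega]$. Coupling the two processes interval by interval, their total variation distance is at most $k\Sigma/(2\omega)\le1/8$. In both, all logits are within $\omega+2\Sigma\le1/(2R)$ of $\ell_0$.

**Testing one sign.** In the idealized process, flip one coordinate of $\sigma^i$. This changes the logit by at most $4s_i$, and only in rounds where slot $i$ has switched since the interval began. There are at most $\min\{T,2b_iT/k\}$ such rounds. By the chain rule, the KL divergence between the two laws of the history is at most
$$16\nu s_i^2\min\{T,2b_iT/k\}\le1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. In every round, each coordinate of $y_t^i$ therefore differs from that of $\sigma^i$ with probability at least $3/8$. In the real process, this probability is at least $1/4$.

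Each wrong coordinate lowers the logit by $2s_i$. Hence
$$\mathrm{Reg}(T)\ge\frac{\nu Td}4\sum_{i\text{ active}}s_i=\frac{d\sqrt{\nu T}}{64}\sum_{i\text{ active}}\sqrt{\max\{1,k/b_i\}}.$$
The theorem follows because $k\ge Nd/2$, $n\ge N/3$, and the active slots have the smallest budgets. ∎

### C.4 Supporting Lemmas for Theorem 5.1

**Lemma C.1.** *Let $y_1,\dots,y_T\in\{\pm1\}^m$, and let $F$ be the total number of coordinate changes along the sequence. Let $\Phi=\sum_ty_ty_t^\top$. For every $a>0$,*
$$\log\det(I+a\Phi)\le15\sqrt{aT(F+m)}.$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Phi$, and fix an integer $k\ge1$. Scan the sequence, and start a new segment whenever the number of changes since the start of the current one exceeds $F/k$. This creates at most $k$ segments. Each $y_t$ is within squared distance $4F/k$ of the first vector of its segment.

These first vectors span a space of dimension at most $k$. By Ky Fan's principle, $\sum_{j>k}\lambda_j\le4TF/k$. For $j\ge2$, taking $k=\lfloor j/2\rfloor$ gives
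$$\lambda_j\le\frac{4TF}{k(j-k)}\le\frac{20TF}{j^2}.$$
Also $\lambda_1\le Tm$. With $A=20aT(F+m)$, we obtain
$$\log\det(I+a\Phi)\le\sum_{j\ge1}\log\Big(1+\frac A{j^2}\Big)\le\int_0^\infty\log\Big(1+\frac A{x^2}\Big)dx=\pi\sqrt A.$$
Since $\pi\sqrt{20}<15$, the lemma follows. ∎

**Lemma C.2.** *In the setting of Appendix C.2, every learner satisfies*
$$I(\sigma;\mathcal H)\le m/16+12\,\mathbb E\log\det(I+16\nu s^2\Phi).$$

*Proof.* We compare the rewards with the forecasts of an auxiliary online Newton method. Let
$$A_t=\frac1{32}I+\frac{\nu s^2}2\sum_{t'\le t}y_{t'}y_{t'}^\top,\qquad\hat\sigma_1=0,\qquad\hat\ell_t=\ell_0+s\langle y_t,\hat\sigma_t\rangle,\qquad e_t=\hat\ell_t-\ell_t.$$
Let $\hat\sigma_{t+1}$ be the projection of $\hat\sigma_t+s(r_t-\mu(\hat\ell_t))A_t^{-1}y_t$ onto $[-1,1]^m$ in the $A_t$-norm.

Given the past, $y_t$ is independent of $\sigma$. The forecast $\hat\ell_t$ is a function of the past and $y_t$. The chain rule and the variational formula for mutual information therefore give
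$$I(\sigma;\mathcal H)\le\nu\,\mathbb E\sum_te_t^2. \tag{13}$$
Projection does not increase the distance to $\sigma$, so
$$\|\hat\sigma_{t+1}-\sigma\|_{A_t}^2\le\|\hat\sigma_t-\sigma\|_{A_{t-1}}^2+\frac\nu2e_t^2+2e_t\big(r_t-\mu(\hat\ell_t)\big)+s^2\|y_t\|^2_{A_t^{-1}}\big(r_t-\mu(\hat\ell_t)\big)^2.$$

Condition on $\sigma$, the past and $y_t$. The third term on the right has mean at most $-\nu e_t^2$. The squared residual has mean at most $2\nu+4\nu^2e_t^2\le3\nu$, because $|e_t|\le1/R$ and $\nu\le R^2/4$. Moreover,
$$\frac{\nu s^2}2\|y_t\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Summing over $t$ yields
$$\frac\nu2\,\mathbb E\sum_te_t^2\le\frac m{32}+6\,\mathbb E\log\det(I+16\nu s^2\Phi).$$
Together with (13), this proves the lemma. ∎
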